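# Overtaking Times and Nearly Minimum Volume for Categorical Confidence Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryu and Wornell compared a confidence sequence (CS) for a $K$-category distribution, built from one joint gambler, with two baselines that aggregate $K$ coordinatewise gamblers. In their simulations the baselines seemed to win in the long run. We ask when this happens, and whether some CS is safe from being overtaken. For every $K\ge3$ and every fully supported distribution, both baselines eventually have smaller volume. For large, roughly balanced alphabets, the averaged baseline takes the lead at $t=K^{\pi e/(\pi e-2)+o(1)}\approx K^{1.31}$, and the Bonferroni baseline at $t=K^{(\pi e+4)/(\pi e-2)+o(1)}\approx K^{1.92}$. We then construct an explicit convex CS that is exponentially smaller than all three at these sample sizes. At every $t$ and $K$, its average volume is within a factor $\exp\{O(\sqrt{Kx}+x)\}$, with $x=\log(K\log(et))$, of the least possible, even among sets that are valid only at time $t$. The main tool is a concentration inequality for the multinomial log-probability, whose variance we show is at most $K-1$.

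## 1. Introduction

A confidence sequence reports a set after each observation and guarantees that, with probability $1-\delta$, none of these sets misses the parameter (Darling & Robbins, 1967; Howard et al., 2021). For bounded scalar data, very tight sequences come from gambling (Waudby-Smith & Ramdas, 2024; Orabona & Jun, 2024). Ryu & Wornell (2024) carried this approach to vectors. For categorical data they use a Krichevsky–Trofimov (KT) gambler on a $K$-horse race, a Dirichlet mixture of the kind also studied by Lindon & Malek (2022).

Ryu and Wornell compared the volume of their CS with that of two baselines. Both run a two-horse KT gambler on each coordinate. One applies a Bonferroni correction, and the other averages the wealths (see also Cho et al., 2024; Denoodt et al., 2026). For $K\in\{3,4,5\}$ the joint gambler led at first, by a margin growing with $K$, and then appeared to fall behind. This reversal was left unexplained, and it prompts our question:

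> *At what sample size does coordinatewise gambling overtake joint gambling, and is there a convex CS that nothing overtakes by much?*

We answer the first half with the two exponents in the abstract. For the second half, we keep a candidate $m$ as long as the observed counts are not much less probable under $m$ than typical counts are. The resulting sets are convex and time-uniform, and they have nearly minimum volume at every ratio of $t$ to $K$. We know of no earlier construction with all three properties.

The closest work concerns a fixed sample size. Ranking outcomes by their probability goes back to Sterne (1954) and was used for multinomials by Chafaï & Concordet (2009). Malloy et al. (2020) proved that the resulting sets have minimum average volume. These sets are defined by an exact $p$-value summed over all count vectors, and they need not be convex even for $K=2$ (Crow, 1956). The tractable alternatives are Kullback–Leibler (KL) balls (Mardia et al., 2020; Agrawal, 2020; Guo & Richardson, 2021). They can be sharpened by centering the divergence (Bhatt & Pensia, 2021; Agrawal, 2022) and made time-uniform (Manole & Ramdas, 2023). We show that no choice of radius lets a KL ball match our pointwise guarantee.

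Our concentration inequality is a multinomial counterpart of results for log-concave densities (Bobkov & Madiman, 2011; Fradelizi et al., 2016) and for monotone log-concave sequences (Melbourne & Palafox-Castillo, 2023). We also borrow three ideas: the concavity of multinomial entropy (Shepp & Olkin, 1981), the passage from volumes to acceptance regions (Pratt, 1961), and the use of reverse submartingales over geometric epochs (Manole & Ramdas, 2023).

Section 2 sets up the comparison. Section 3 finds the overtaking times, and Section 4 presents the new CS. Section 5 extends its validity to probability-vector observations, and Section 6 concludes. Proofs are in Appendix A.

## 2. General Framework

### 2.1 Preliminaries

Fix $\delta\in(0,1)$ and $K\ge2$, and put $d=K-1$. We observe i.i.d. one-hot vectors $Z_1,Z_2,\dots$ with mean $\mu$ in the probability simplex $\Delta^{K-1}$. The count vector $k=k_t=\sum_{i\le t}Z_i$ lies in $\mathcal G_{K,t}$, the set of nonnegative integer vectors with sum $t$. We write $\hat\mu=k/t$ and $m^k=\prod_j m_j^{k_j}$. Logarithms are natural, and $D$ is the KL divergence.

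The multinomial probability, its information content and its entropy are
$$
P_m^t(k)=\frac{t!}{\prod_j k_j!}\,m^k,\qquad \iota_t(k;m)=-\log P_m^t(k),\qquad H_t(m)=\sum_k P_m^t(k)\,\iota_t(k;m).
$$

### 2.2 Three Gambling-Based CSs

With $\mathrm B$ the multivariate beta function, the KT wealth (Krichevsky & Trofimov, 1981) against a candidate $m$ is
$$
W(k;m)=m^{-k}\,\frac{\mathrm B(k+\frac12\mathbf 1)}{\mathrm B(\frac12\mathbf 1)}.
$$
Let $W^{(j)}$ be the same quantity for the two counts $(k_j,t-k_j)$ and the candidate $(m_j,1-m_j)$. The three sets compared by Ryu and Wornell are
$$
\mathcal C^{\rm KT}=\Big\{m:W<\tfrac1\delta\Big\},\quad
\mathcal C^{\rm mix}=\Big\{m:\sum_jW^{(j)}<\tfrac K\delta\Big\},\quad
\mathcal C^{\rm bonf}=\Big\{m:\max_jW^{(j)}<\tfrac K\delta\Big\}.
$$
We study these sets as displayed, without intersecting over time.

### 2.3 Measures of Size

Let $\operatorname{vol}$ be Lebesgue measure in the first $d$ coordinates. When all counts are positive, define the *side* of a set by
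$$
\sigma(\mathcal C)=\Big(\frac{\operatorname{vol}\mathcal C}{\upsilon}\Big)^{1/d},\qquad \upsilon=t^{-d/2}\prod_{j=1}^K\hat\mu_j^{1/2}.
$$
This is the side length of a cube of the same volume, measured in standard errors.

For any confidence set $\mathcal C$ at time $t$, possibly randomized or dependent on the order of the data, let
$$
n_{\mathcal C}(m)=\sum_{k\in\mathcal G_{K,t}}\mathsf P(m\in\mathcal C\mid k_t=k),\qquad
\overline V(\mathcal C)=\frac1{|\mathcal G_{K,t}|}\int n_{\mathcal C}(m)\,dm .
$$
The conditional probability refers to a uniformly random ordering of the data. Thus $n_{\mathcal C}(m)$ counts the outcomes that accept $m$, and $\overline V$ is the average volume minimized by Malloy et al. (2020).

If $\mu$ is drawn uniformly from the simplex, then $k_t$ is uniform on $\mathcal G_{K,t}$. In that case $\overline V$ is the expected volume, and $n_{\mathcal C}(m)/|\mathcal G_{K,t}|$ is the probability of retaining the false candidate $m$.

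## 3. Joint Versus Coordinatewise Gambling

**Theorem 1 (Overtaking).**

(a) *(Fixed alphabet)* Let $K\ge3$ and let every $\mu_j$ be positive. As $t\to\infty$, both $\operatorname{vol}\mathcal C^{\rm mix}/\operatorname{vol}\mathcal C^{\rm KT}$ and $\operatorname{vol}\mathcal C^{\rm bonf}/\operatorname{vol}\mathcal C^{\rm KT}$ converge almost surely to
$$
\frac{\operatorname{vol}\{x:\sum_jx_j=0,\ x_j^2\le\mu_j(1-\mu_j)\text{ for all }j\}}{\operatorname{vol}\{x:\sum_jx_j=0,\ \sum_jx_j^2/\mu_j\le d\}}<1 .
$$

(b) *(Growing alphabet)* Let $K\to\infty$ along any sequence of count vectors with $\max_jk_j\le t/2$ and $\min_jk_j/\log t\to\infty$. Then
$$
\sigma(\mathcal C^{\rm KT})\sim\sqrt{2\pi e\log(t/K)},\qquad
\sigma(\mathcal C^{\rm mix})\sim2\sqrt{\log t},\qquad
\sigma(\mathcal C^{\rm bonf})\sim2\sqrt{\log(K^2t)} .
$$

For example, the limit in (a) is $\sqrt3/\pi\approx0.55$ for the uniform distribution on three categories.

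Part (b) shows two competing effects. The joint gambler pays $\log(t/K)$ per dimension, whereas the baselines pay at least $\log t$. But the joint set is a ball, with volume constant $\sqrt{2\pi e}$, and the baselines are essentially boxes, with constant $2$.

**Corollary 2 (Overtaking times).** Let $K\to\infty$ and $t=K^{\gamma+o(1)}$ with $\gamma>1$. Suppose that $c/K\le\mu_j\le1/3$ for all $j$ and a fixed $c>0$. Then, in probability,
$$
\Big(\frac{\operatorname{vol}\mathcal C^{\rm mix}}{\operatorname{vol}\mathcal C^{\rm KT}}\Big)^{2/d}\to\frac{2\gamma}{\pi e(\gamma-1)},\qquad
\Big(\frac{\operatorname{vol}\mathcal C^{\rm bonf}}{\operatorname{vol}\mathcal C^{\rm KT}}\Big)^{2/d}\to\frac{2(\gamma+2)}{\pi e(\gamma-1)} .
$$
Each baseline is therefore exponentially larger than $\mathcal C^{\rm KT}$ below its critical exponent and exponentially smaller above it. The critical exponents are
$$
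\gamma_{\rm mix}=\frac{\pi e}{\pi e-2}\approx1.306,\qquad \gamma_{\rm bonf}=\frac{\pi e+4}{\pi e-2}\approx1.917 .
$$

*Proof.* By Chernoff's bound and a union bound, $ct/(2K)\le k_j\le t/2$ for all $j$ with probability tending to one. Apply Theorem 1(b). ∎

The two baselines were nearly indistinguishable in the original simulations, as Theorem 1(a) would suggest. For large alphabets they overtake the joint gambler at different powers of $K$.

## 4. A CS of Nearly Minimum Volume

All three sides in Theorem 1(b) diverge. We now construct a CS whose side stays bounded unless $t$ is doubly exponential in $K$.

### 4.1 Concentration of the Information Content

**Theorem 3.** Let $t\ge1$, $m\in\Delta^{K-1}$ and $k\sim P_m^t$. For $0\le\eta<1$,
$$
\log\mathsf E\,e^{\eta(\iota_t(k;m)-H_t(m))}\le d\,\eta\Big(\log\frac1{1-\eta}-\frac\eta2\Big)\le\frac{d\,\eta^2}{2(1-\eta)} .
$$
In particular, $\operatorname{Var}\iota_t(k;m)\le K-1$.

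No lower bound on the expected counts is needed.

### 4.2 Entropy CS

Define
$$
x_t=\log\frac{9K\log^2(et)}\delta,\qquad s_t=(1+K^{-1/2})\big(\sqrt{2dx_t}+x_t\big)+\sqrt K,
$$
and let
$$
\mathcal C^{\rm ent}_t=\big\{m\in\Delta^{K-1}:\ \iota_t(k_t;m)<H_t(m)+s_t\big\}.
$$
Membership can be checked in $O(Kt)$ arithmetic operations, because
$$
H_t(m)=-\log t!+\sum_jf(m_j),\qquad f(p)=\mathsf E\log V!-tp\log p,\quad V\sim\mathrm{Bin}(t,p).\tag{1}
$$

**Theorem 4 (Entropy CS).**

(a) *(Validity)* For every $\mu$, $\mathsf P(\mu\in\mathcal C_t^{\rm ent}\text{ for all }t\ge1)\ge1-\delta$.

(b) *(Convexity)* $\mathcal C_t^{\rm ent}$ is convex and contains $\hat\mu$.

(c) *(Nearly minimum volume)* Fix any $t$ and $K$. Let $\mathcal C$ be any set with coverage at least $1-\delta$ at time $t$ under every $\mu$. Then
$$
n_{\mathcal C_t^{\rm ent}}(m)\le R_t\,n_{\mathcal C}(m)\ \text{ for all }m,\qquad\text{and so}\qquad \overline V(\mathcal C_t^{\rm ent})\le R_t\,\overline V(\mathcal C),
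$$
where
$$
R_t=\frac2{1-\delta}\exp\Big(s_t+\sqrt{\tfrac{2d}{1-\delta}}\Big).
$$

(d) *(Bounded side)* If $K\to\infty$, $\min_jk_j\to\infty$ and $\log\log t=o(K)$, then $\limsup\sigma(\mathcal C_t^{\rm ent})\le\sqrt{2\pi e}$.

(e) *(Inclusion)* There is a constant $c_\delta$, depending only on $\delta$, such that for every $K$ and every count vector:

- $\mathcal C_t^{\rm ent}\subseteq\mathcal C^{\rm KT}$ if $t\ge c_\delta K$;
- $\mathcal C_t^{\rm ent}\subseteq\mathcal C^{\rm mix}\subseteq\mathcal C^{\rm bonf}$ if $\log t\ge c_\delta K$.

If $K\to\infty$ and $\log\log t=o(K)$, then $R_t^{1/d}\to1$. In this range, convexity and time-uniformity together cost nothing in volume per dimension. The competitor in (c) may be non-convex, tuned to the time $t$, or a running intersection.

By (d) and Theorem 1(b), at the sample sizes of Corollary 2 all three gambling-based sets are larger than $\mathcal C_t^{\rm ent}$ by a factor $(\log K)^{d/2}e^{-O(K)}$ or more.

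### 4.3 Comparison with KL Balls

The radius in the bound of Agrawal (2020) exceeds $d/t$. By Lemma 7 in the appendix, its side is then at least $(1+o(1))\sqrt{4\pi e}$ when all counts are large. Letting the radius depend on the candidate, as the centered bounds allow, can remove this loss for large counts. It does not suffice for small counts.

**Proposition 5.** Let $t=K$ and let $m$ be uniform. Let $\mathcal C$ be either $\mathcal C^{\rm KT}$ or any set of the form $\{m':D(\hat\mu\|m')\le L(m')\}$ with coverage at least $1-\delta$. There is an absolute constant $c>0$ such that
$$
n_{\mathcal C}(m)\ge e^{cK}\,n_{\mathcal C_t^{\rm ent}}(m)
$$
for all large $K$.

### 4.4 Numerical Illustration

Take $\delta=0.05$, $K=100$, $t=10^4$ and equal counts. The KT set is the ball $tD(\hat\mu\|m)<L$ with $L\approx281$. Here $s_t\approx84.7$, and inequalities (8) and (9) in the appendix place $\mathcal C_t^{\rm ent}$ inside the ball $tD(\hat\mu\|m)<135$.

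For small alphabets and short horizons, the KT set is the better one. At $K=5$ and $t=100$ its threshold is about $11$, while $s_t\approx30$. Intersecting the two sequences, each run with $\delta/2$, gives a convex CS suited to both regimes.

## 5. Probability-Vector-Valued Observations

The construction remains valid in the general model of Ryu and Wornell.

**Proposition 6.** Let $Y_t\in\Delta^{K-1}$ satisfy $\mathsf E[Y_t\mid Y_1,\dots,Y_{t-1}]=\mu$. Define $\mathcal C_t^{\rm ent}$ with $k_t=\sum_{i\le t}Y_i$, with $k_j!=\Gamma(k_j+1)$, and with $\delta/e$ in place of $\delta$. These sets are convex and form a CS of level $1-\delta$.

These sets do not adapt to the covariance of $Y_t$, so we make no optimality claim for them.

## 6. Concluding Remarks

The reversal that Ryu and Wornell saw is real. For large alphabets it occurs at polynomial sample sizes, with explicit exponents. It reflects the logarithmic regret that the KT gambler pays in every dimension, and the entropy CS shows that a joint method need not pay it.

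Three questions remain. We have not determined the best order of $\log R_t$. We have not analyzed how running intersections affect Theorem 1. Finally, it would be useful to have a covariance-adaptive analogue of Theorem 4(c) for probability vectors.

## References

- Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory* 66.
- Agrawal, R. (2022). Finite-sample concentration of the empirical relative entropy around its mean. arXiv:2203.00800.
- Bhatt, A. and Pensia, A. (2021). Sharp concentration inequalities for the centered relative entropy. arXiv:2109.09028.
- Bobkov, S. and Madiman, M. (2011). Concentration of the information in data with log-concave distributions. *Ann. Probab.* 39.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chafaï, D. and Concordet, D. (2009). Confidence regions for the multinomial parameter with small sample size. *J. Am. Stat. Assoc.* 104.
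- Cho, B., Gan, K. and Kallus, N. (2024). Peeking with PEAK. arXiv:2402.06122.
- Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- Crow, E. L. (1956). Confidence intervals for a proportion. *Biometrika* 43.
- Darling, D. A. and Robbins, H. (1967). Confidence sequences for mean, variance, and median. *Proc. Natl. Acad. Sci.* 58.
- Denoodt, F., Hess, S., Vanschoren, J. and Naesseth, C. A. (2026). On the tightness and computational tractability of higher-dimensional confidence sequences. arXiv:2610.03727.
- Fradelizi, M., Madiman, M. and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*.
- Guo, F. R. and Richardson, T. S. (2021). Chernoff-type concentration of empirical probabilities in relative entropy. *IEEE Trans. Inf. Theory* 67.
- Howard, S. R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.* 49.
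- Krichevsky, R. and Trofimov, V. (1981). The performance of universal encoding. *IEEE Trans. Inf. Theory* 27.
- Lindon, M. and Malek, A. (2022). Anytime-valid inference for multinomial count data. *NeurIPS*.
- Malloy, M. L., Tripathy, A. and Nowak, R. D. (2020). Optimal confidence regions for the multinomial parameter. arXiv:2002.01044.
- Manole, T. and Ramdas, A. (2023). Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inf. Theory* 69.
- Mardia, J., Jiao, J., Tánczos, E., Nowak, R. D. and Weissman, T. (2020). Concentration inequalities for the empirical distribution of discrete distributions. *Inf. Inference* 9.
- Melbourne, J. and Palafox-Castillo, G. (2023). A discrete complement of Lyapunov's inequality and an information theoretic consequence. *Ann. Appl. Probab.* 33.
- Orabona, F. and Jun, K.-S. (2024). Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inf. Theory* 70.
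- Pratt, J. W. (1961). Length of confidence intervals. *J. Am. Stat. Assoc.* 56.
- Ryu, J. J. and Wornell, G. W. (2024). Gambling-based confidence sequences for bounded random vectors. *ICML*. arXiv:2402.03683.
- Shepp, L. A. and Olkin, I. (1981). Entropy of the sum of independent Bernoulli random variables and of the multinomial distribution. In *Contributions to Probability*. Academic Press.
- Sterne, T. E. (1954). Some remarks on confidence or fiducial limits. *Biometrika* 41.
- Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86.

## Appendix A. Deferred Proofs

### A.1 Proof of Theorem 1

Stirling's formula gives $\log\Gamma(a+\frac12)=a\log a-a+O(1)$ uniformly in $a\ge0$. For $t\ge K$ it also gives
$$
\log\Gamma(t+\tfrac K2)=t\log t-t+\tfrac d2\log t+O(K),\qquad \log\mathrm B(\tfrac12\mathbf 1)=-\tfrac d2\log K+O(K).
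$$
Write $\mathrm{kl}$ for the binary KL divergence. Uniformly in the counts,
$$
\log W=tD(\hat\mu\|m)-\tfrac d2\log\tfrac tK+O(K),\qquad
\log W^{(j)}=t\,\mathrm{kl}(\hat\mu_j,m_j)-\tfrac12\log t+O(1),\tag{2}
$$
where the error terms do not depend on $m$. We also have
$$
\{m:\max_jW^{(j)}<1/\delta\}\subseteq\mathcal C^{\rm mix}\subseteq\mathcal C^{\rm bonf}.\tag{3}
$$

**(a)** Put $m=\hat\mu+x\sqrt{\log t/t}$, where $\sum_jx_j=0$. On the almost sure event $\hat\mu\to\mu$, Taylor expansion in (2) gives, for each fixed $x$,
$$
\frac{2\log W}{\log t}\to\sum_j\frac{x_j^2}{\mu_j}-d,\qquad
\frac{2\log W^{(j)}}{\log t}\to\frac{x_j^2}{\mu_j(1-\mu_j)}-1 .
$$
By Pinsker's inequality, all three rescaled sets are uniformly bounded. Dominated convergence and (3) give the stated limit.

The polytope in the numerator lies in the ellipsoid in the denominator, because $\sum_j(1-\mu_j)=d$. An ellipsoid of dimension $d\ge2$ is not a polytope, so the ratio is below one.

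**(b)** Since $t/K\ge\min_jk_j\to\infty$, (2) shows that $\mathcal C^{\rm KT}=\{m:tD(\hat\mu\|m)<L\}$ with $L\sim\frac d2\log(t/K)$. Lemma 7 below gives the first formula.

For the baselines, put $z_j=(m_j-\hat\mu_j)\sqrt{t/\hat\mu_j}$. This maps the simplex into the hyperplane $E$ through the origin with unit normal $(\sqrt{\hat\mu_j})_j$. The ratio $\operatorname{vol}(\mathcal C)/\upsilon$ equals the $d$-dimensional Euclidean volume of the image of $\mathcal C$.

If $|z_j|=O(\sqrt{\log t})$, then $|m_j/\hat\mu_j-1|=|z_j|/\sqrt{k_j}\to0$. Since $\hat\mu_j\le\frac12$, it follows that
$$
t\,\mathrm{kl}(\hat\mu_j,m_j)=(1+o(1))\frac{z_j^2}{2(1-\hat\mu_j)}
$$
uniformly in $j$. By (2) and convexity in $m_j$, for $1\le A\le K/\delta$ the condition $W^{(j)}<A$ defines an interval of values of $z_j$ with endpoints
$$
\pm(1+o(1))\sqrt{(1-\hat\mu_j)\log(A^2t)}.\tag{4}
$$

For a box $Q=\prod_j[-w_j,w_j]$,
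$$
\frac{\prod_j2w_j}{2\sqrt K\max_jw_j}\le\operatorname{vol}_d(Q\cap E)\le\frac{\sqrt K\prod_j2w_j}{2\min_jw_j}.\tag{5}
$$
For the left inequality, the central section of a symmetric convex body is the largest of its parallel sections (Brunn's theorem), and $Q$ has width at most $2\sqrt K\max_jw_j$ normal to $E$. For the right inequality, project along a coordinate $j$ with $\hat\mu_j\ge1/K$.

Since $1-a\ge4^{-a}$ on $[0,\frac12]$, we have $\frac14\le\prod_j(1-\hat\mu_j)\le1$. So (4) and (5) give
$$
\sigma(\{m:\max_jW^{(j)}<A\})\sim2\sqrt{\log(A^2t)}.
$$
Taking $A=K/\delta$ proves the formula for $\mathcal C^{\rm bonf}$. Taking $A=1/\delta$ and using (3) proves the lower bound for $\mathcal C^{\rm mix}$.

For the upper bound, fix $M>2$. On $\mathcal C^{\rm mix}$, every $W^{(j)}$ is below $K/\delta$, and fewer than $K/M$ of them reach $M/\delta$. Hence $\mathcal C^{\rm mix}$ is covered by $\binom K{\lfloor K/M\rfloor}$ boxes. By (4) and $K\le t$, each box can be taken with $\lfloor K/M\rfloor$ half-widths equal to $(1+o(1))\sqrt{3\log t}$ and the rest equal to $(1+o(1))\sqrt{\log t}$.

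Using (5) and $\binom K{\lfloor K/M\rfloor}\le(eM)^{K/M}$, we obtain
$$
\limsup\frac{\sigma(\mathcal C^{\rm mix})}{2\sqrt{\log t}}\le(\sqrt3\,eM)^{1/M}.
$$
Let $M\to\infty$. ∎

**Lemma 7.** Let $K\to\infty$, and let $L>0$ satisfy $(d/L)\min_jk_j\to\infty$. Then
$$
\sigma(\{m:tD(\hat\mu\|m)<L\})\sim\sqrt{4\pi eL/d}.
$$

*Proof.* Suppose that $\theta\min_jk_j\to\infty$, so that also $K/(\theta t)\to0$. The Dirichlet integral and Stirling's formula give
$$
I(\theta):=\int e^{-\theta tD(\hat\mu\|m)}dm=\hat\mu^{-\theta k}\,\frac{\prod_j\Gamma(\theta k_j+1)}{\Gamma(\theta t+1)\prod_{i=1}^d(\theta t+i)}=\upsilon\Big(\frac{2\pi}\theta\Big)^{d/2}e^{o(K)}.
$$
Take $\theta=d/(2L)$. The volume of the ball is at most $e^{\theta L}I(\theta)$, which gives the upper bound.

For the lower bound, fix $\varepsilon\in(0,1)$ and put $\theta'=(1+\varepsilon)\theta$. Draw $m$ from the density $e^{-U}/I(\theta')$, where $U=\theta'tD(\hat\mu\|m)$. For each fixed $a<1$,
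$$
\mathsf Ee^{aU}=\frac{I((1-a)\theta')}{I(\theta')}=(1-a)^{-d/2}e^{o(K)}.
$$
Chernoff's bound then shows that $(1-\varepsilon)d/2<U<(1+\varepsilon)d/2=\theta'L$ with probability tending to one. So the ball has volume at least $(1-o(1))e^{(1-\varepsilon)d/2}I(\theta')$. Let $\varepsilon\to0$. ∎

### A.2 Proof of Theorem 3

Discarding categories with $m_j=0$ only decreases $d$, so assume that all $m_j$ are positive. Abbreviate $P^t=P^t_m$, and put
$$
F=P^t(k_t)^{-\eta},\qquad \Phi_t=\mathsf EF=\sum_kP^t(k)^{1-\eta}.
$$

For positive $Y$, let $\operatorname{Ent}Y=\mathsf EY\log Y-\mathsf EY\log\mathsf EY$. Entropy is subadditive: for a function of independent variables, $\operatorname{Ent}F\le\sum_i\mathsf E\operatorname{Ent}_iF$, where $\operatorname{Ent}_i$ is taken over the $i$th variable alone (Boucheron et al., 2013, Theorem 4.10). By symmetry, the $t$ terms are equal here. Also, with $\psi(y)=y\log y-y+1\ge0$,
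$$
\operatorname{Ent}Y=\mathsf E\psi(Y)-\psi(\mathsf EY)\le\mathsf E\psi(Y).
$$

Condition on $k_{t-1}=k$. If $Z_t=e_j$, then $F=P^{t-1}(k)^{-\eta}r_j^\eta$, where
$$
r_j=\frac{P^{t-1}(k)}{P^t(k+e_j)}=\frac{k_j+1}{tm_j}.
$$
Together with Lemma 8 below, these facts give
$$
\operatorname{Ent}F\le\frac{t\,\eta^2(1+\eta)}{2(1-\eta)}\sum_{k\in\mathcal G_{K,t-1}}P^{t-1}(k)^{1-\eta}\sum_jm_j\big[(r_j-1)-r_j^\eta+r_j^{\eta-1}\big].\tag{6}
$$

The three terms in the bracket contribute to the double sum as follows.

- Since $\sum_jm_j(r_j-1)=d/t$, the first contributes $(d/t)\Phi_{t-1}$.
- The second contributes $-\mathsf EF=-\Phi_t$.
- The third contributes $\sum_jm_j\sum_kP^t(k+e_j)^{1-\eta}\le\Phi_t$.

Moreover, $P^t(k)=\sum_jm_jP^{t-1}(k-e_j)$, so concavity of $y\mapsto y^{1-\eta}$ gives $\Phi_{t-1}\le\Phi_t$. Hence (6) yields
$$
\frac{\operatorname{Ent}F}{\mathsf EF}\le\frac{d\,\eta^2(1+\eta)}{2(1-\eta)}.
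$$

We finish with Herbst's argument. Let $G(\eta)$ be the left side of the theorem. Then $G(\eta)/\eta\to0$ as $\eta\to0$, and
$$
\Big(\frac{G(\eta)}\eta\Big)'=\frac{\operatorname{Ent}F}{\eta^2\,\mathsf EF}\le d\Big(\frac1{1-\eta}-\frac12\Big).
$$
Integrating gives the first inequality. The second follows by comparing power series, and the variance bound follows by letting $\eta\to0$. ∎

**Lemma 8.** For $r>0$ and $0\le\eta<1$,
$$
\psi(r^\eta)\le\frac{\eta^2(1+\eta)}{2(1-\eta)}\,(r-1)(1-r^{\eta-1}).
$$

*Proof.* Write $r=e^x$, and let $S(x)=\int_{-1/2}^{1/2}e^{xw}dw\ge1$. Then
$$
(r-1)(1-r^{\eta-1})=(1-\eta)x^2e^{\eta x/2}S(x)S((1-\eta)x)\ge(1-\eta)x^2e^{\eta x/2}S(x).
$$
On the other hand,
$$
\psi(r^\eta)=\int_0^{\eta x}ye^y\,dy=\frac{\eta^2x^2}2e^{\eta x/2}\int_{-1/2}^{1/2}(1+2w)e^{\eta xw}dw .
$$
Since $e^{\eta xw}\le1-\eta+\eta e^{xw}$, the last integral is at most $1-\eta+2\eta S(x)\le(1+\eta)S(x)$. ∎

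### A.3 Proof of Theorem 4

**(a)** Put $X_t=\iota_t(k_t;\mu)-H_t(\mu)$, and let $\mathcal E_t$ be the $\sigma$-field generated by $k_t,Z_{t+1},Z_{t+2},\dots$. Given $\mathcal E_t$, we have $Z_t=e_j$ with probability $\hat\mu_j$, where $\hat\mu=k_t/t$. Since $P^{t-1}_\mu(k_t-e_j)=P^t_\mu(k_t)\hat\mu_j/\mu_j$,
$$
\mathsf E[\iota_{t-1}(k_{t-1};\mu)\mid\mathcal E_t]=\iota_t(k_t;\mu)-D(\hat\mu\|\mu).
$$
Taking expectations shows that $H_{t-1}(\mu)\le H_t(\mu)$. Lemma 9(i) below gives $D(\hat\mu\|\mu)\le2(X_t+K)/t$. Therefore
$$
\mathsf E[X_{t-1}+K\mid\mathcal E_t]\ge\Big(1-\frac2t\Big)(X_t+K).
$$
It follows that $N_t=(X_t+K)/\binom t2$, for $t\ge2$, is a reverse submartingale.

Let $\varepsilon=K^{-1/2}$. Epoch $0$ is the single time $t=1$. For $i\ge1$, epoch $i$ consists of the times with
$$
(1+\varepsilon)^{i-1}\le\tbinom t2<(1+\varepsilon)^i.
$$
For epoch $i$, put $x=\log((i+1)(i+2)/\delta)$ and $u=\sqrt{2dx}+x$. Since $\log(1+\varepsilon)\ge2\varepsilon/3$, every $t$ in the epoch satisfies $i+2\le3\sqrt K\log(et)$. Hence $x\le x_t$, and $s_t+K\ge(1+\varepsilon)(u+K)$.

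Let $T\ge2$ be the first time in a nonempty epoch. If $X_t\ge s_t$ for some $t$ in that epoch, then $\binom T2N_t-K\ge u$. Apply Doob's maximal inequality to the reverse submartingale
$$
M_t=\exp\Big\{\eta\Big(\tbinom T2N_t-K\Big)\Big\},\qquad M_T=e^{\eta X_T}.\tag{7}
$$
By Theorem 3, the probability of a miss in the epoch is at most
$$
\exp\Big\{-\eta u+\frac{d\eta^2}{2(1-\eta)}\Big\}.
$$
This equals $e^{-x}$ when $\eta=y/(1+y)$ and $y=\sqrt{2x/d}$. Markov's inequality gives the same bound for epoch $0$. Finally, $\sum_{i\ge0}\delta/((i+1)(i+2))=\delta$.

**(b)** The map $m\mapsto\iota_t(k;m)$ is convex. Concavity of $H_t$ is due to Shepp & Olkin (1981), and we recall the short argument. In (1), $f$ is clearly concave for $t=1$. For $t\ge2$ and $V'\sim\mathrm{Bin}(t-2,p)$,
$$
f''(p)=t(t-1)\,\mathsf E\log\frac{V'+2}{V'+1}-\frac tp\le t(t-1)\,\mathsf E\frac1{V'+1}-\frac tp\le0,
$$
because $\mathsf E[1/(V'+1)]\le1/((t-1)p)$. So $\mathcal C_t^{\rm ent}$ is a sublevel set of a convex function.

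The vector $k$ is a mode of $P^t_{\hat\mu}$ (Cover & Thomas, 2006, proof of Theorem 11.1.4). Hence $\iota_t(k;\hat\mu)\le H_t(\hat\mu)$, and $\hat\mu\in\mathcal C_t^{\rm ent}$.

**(c)** Every count vector that accepts $m$ has $P^t_m$-probability above $e^{-H_t(m)-s_t}$. Thus
$$
n_{\mathcal C_t^{\rm ent}}(m)\le e^{H_t(m)+s_t}.
$$
Put $a=\sqrt{2d/(1-\delta)}$. By Theorem 3 and Chebyshev's inequality, $\iota_t<H_t(m)-a$ has probability at most $(1-\delta)/2$ under $m$. The coverage of $\mathcal C$ therefore gives
$$
\frac{1-\delta}2\le\sum_{k:\ \iota_t(k;m)\ge H_t(m)-a}P^t_m(k)\,\mathsf P(m\in\mathcal C\mid k_t=k)\le e^{-H_t(m)+a}\,n_{\mathcal C}(m).
$$
Combine the two bounds and integrate over $m$.

**(d)** Here $s_t=o(K)$. For fixed $\varepsilon\in(0,1)$, Lemma 9(ii) eventually places $\mathcal C_t^{\rm ent}$ inside the ball
$$
tD(\hat\mu\|m)<\frac{(\frac12+\varepsilon)K+s_t}{1-\varepsilon}.
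$$
Apply Lemma 7 and let $\varepsilon\to0$.

**(e)** Put $y=\log(t/K)\ge0$. Then
$$
s_t\le3K+3x_t,\qquad x_t\le\log(9K^3/\delta)+2\log(1+y).
$$
By Lemma 9(i), every $m\in\mathcal C_t^{\rm ent}$ satisfies
$$
tD(\hat\mu\|m)<2(K+s_t)\le O_\delta(K)+12\log(1+y).
$$
Since $d\ge K/2$, (2) gives $W<1$ once $y$ exceeds a constant depending only on $\delta$.

Also $\mathrm{kl}(\hat\mu_j,m_j)\le D(\hat\mu\|m)$ and $y\le\log t$. So (2) gives $W^{(j)}<1$ for all $j$ once $\log t\ge c_\delta K$. Now use (3). ∎

**Lemma 9.** For all $m\in\Delta^{K-1}$ and $k\in\mathcal G_{K,t}$:

(i) $\iota_t(k;m)-H_t(m)\ge\frac12tD(\hat\mu\|m)-K$.

(ii) For each $\varepsilon\in(0,1)$ there is $k_\varepsilon$, depending only on $\varepsilon$, such that $\min_jk_j\ge k_\varepsilon$ implies
$$
\iota_t(k;m)-H_t(m)\ge(1-\varepsilon)\,tD(\hat\mu\|m)-(\tfrac12+\varepsilon)K.
$$

*Proof.* Assume that $P_m^t(k)>0$, since otherwise the left sides are infinite. Put $\lambda_j=tm_j$. For integers $a\ge0$, define
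$$
h(a,\lambda)=a\log\frac a\lambda-a+\lambda,\qquad \omega(a)=\log a!-a\log a+a.
$$
The $\mathrm{Poisson}(\lambda)$ probability of $a$ is $e^{-h(a,\lambda)-\omega(a)}$. We have
$$
\iota_t(k;m)=\sum_j\big[h(k_j,\lambda_j)+\omega(k_j)\big]-\omega(t),\qquad \sum_jh(k_j,\lambda_j)=tD(\hat\mu\|m).
$$

The sequence $a\mapsto h(a,\lambda)+\omega(a)$ is convex. A Bernoulli variable is below the Poisson variable of the same mean in the convex order, and this order is preserved by independent sums. So the $P_m^t$-expectation of the $j$th bracket is at most the entropy of $\mathrm{Poisson}(\lambda_j)$.

That entropy is at most $\frac12\log(2\pi e(\lambda_j+\frac1{12}))$, as one sees by adding an independent uniform variable and using the Gaussian maximum-entropy bound. Therefore
$$
\iota_t(k;m)-H_t(m)\ge tD(\hat\mu\|m)-\sum_jg(k_j,\lambda_j),\qquad g(a,\lambda)=\tfrac12\log\big(2\pi e(\lambda+\tfrac1{12})\big)-\omega(a).\tag{8}
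$$
For $a\ge1$, Stirling's bound gives $\omega(a)\ge\frac12\log(2\pi a)$. With $v=\lambda/a$,
$$
g\le\tfrac12+\tfrac12\log\big(v+\tfrac1{12a}\big),\qquad h=a(v-1-\log v).\tag{9}
$$

For (i), it suffices to show that $g\le1+h/2$.

- If $a=0$, then $h=\lambda$, and $\log(\lambda+\frac1{12})\le\lambda-\frac{11}{12}$. This gives $g-h/2\le\frac12(\log(2\pi e)-\frac{11}{12})<1$.
- If $a\ge1$, then by (9) it suffices that $\log v+\log(v+\frac1{12})\le v$. This follows from applying $\log w\le w/2+\log2-1$ to both terms.

For (ii), it suffices to show that $g\le\frac12+\varepsilon+\varepsilon h$ for all large $a$.

- If $v\le1+\varepsilon$, then (9) gives $g\le\frac12+\varepsilon$ as soon as $12a\ge1/\varepsilon$.
- On $v>1+\varepsilon$, the ratio $\log(v+\frac1{12})/(v-1-\log v)$ is bounded by some $C_\varepsilon$. Then $g\le\frac12+C_\varepsilon h/(2a)\le\frac12+\varepsilon h$ for large $a$. ∎

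### A.4 Proof of Proposition 5

Let $\nu_a$ be the number of categories with count $a$. At the uniform $m$, both acceptance and $P_m^t(k)$ depend only on the profile $\nu$. The number of count vectors with profile $\nu$ is $N(\nu)=K!/\prod_a\nu_a!$.

Under $P_m^t$, the following three events hold together with probability at least $1-\delta-o(1)$:

- $m$ is accepted;
- $\nu_a/K=e^{-1}/a!+o(1)$ for $a\le3$, by the law of large numbers for occupancy counts;
- $\iota_t\ge H_t(m)-K^{2/3}$, by Theorem 3.

Profiles are integer partitions of $K$, so there are $e^{O(\sqrt K)}$ of them. Hence some profile $\nu$ has all three properties and probability $e^{-O(\sqrt K)}$. For this profile, $N(\nu)\ge e^{H_t(m)-o(K)}$.

Now replace six counts $(0,2,2,2,2,2)$ by $(1,1,1,1,3,3)$. This preserves the total and adds $w=(-1,4,-5,2)$ to $(\nu_0,\dots,\nu_3)$. The move multiplies $e^{tD(\hat\mu\|m)}=\prod_jk_j^{k_j}$ by $729/1024$. It multiplies $W\propto\prod_j\Gamma(k_j+\frac12)$ by $25/27$. So $m$ remains accepted.

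For a small constant $\tau>0$, perform the move $l=\lfloor\tau K\rfloor$ times. Since $\sum_aw_a=0$ and $\prod_a(a!)^{w_a}=9/8$,
$$
\frac{N(\nu+lw)}{N(\nu)}=\prod_{a\le3}\nu_a^{-lw_a}\cdot e^{O(l^2/K)}=\big(\tfrac98+o(1)\big)^l\,e^{O(\tau^2K)}.
$$
If $\tau$ is small enough, this gives $n_{\mathcal C}(m)\ge e^{H_t(m)+2cK}$ for an absolute $c>0$ and all large $K$. On the other hand, $n_{\mathcal C_t^{\rm ent}}(m)\le e^{H_t(m)+s_t}$ and $s_t=o(K)$. ∎

### A.5 Proof of Proposition 6

Convexity in $m$ follows as in Theorem 4(b). For validity, discard the categories with $\mu_j=0$ when evaluating $\iota_t(\cdot\,;\mu)$, since they almost surely receive no mass.

Given the whole sequence $(Y_t)$, draw conditionally independent one-hot vectors $Z_t$ with means $Y_t$. The conditional mean assumption makes the $Z_t$ i.i.d. with mean $\mu$.

Since $\log\Gamma$ is convex, the maximum of $M_t$ in (7) over an epoch is a convex function of the observations. By the conditional Jensen inequality, its expectation for $(Y_t)$ is at most its expectation for $(Z_t)$.

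For $(Z_t)$ and each $p>1$, the process $M_t^{1/p}$ is a reverse submartingale. Doob's $L^p$ inequality, with $p\to\infty$, gives
$$
\mathsf E\max_tM_t\le e\,\mathsf EM_T.
$$
By Markov's inequality, each epoch bound in the proof of Theorem 4(a) therefore holds for $(Y_t)$ with an extra factor $e$. Epoch $0$ needs only Jensen's inequality. Replacing $\delta$ by $\delta/e$ absorbs the extra factor. ∎
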